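\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\algbox}[1]{\begin{center}\fbox{\parbox{.94\textwidth}{#1}}\end{center}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{\bf The Price of Listening in Robust Contention Resolution\\ without Collision Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In contention resolution, $n$ nodes arrive over time. Each must send one message alone on a shared channel, and leaves when it does. An adversary chooses the arrival times and jams $d$ slots. With collision detection, $O(n+d)$ slots suffice even if each node sends or listens only polylogarithmically often. Without it, Jiang and Zheng achieved $O(n\log n+d)$ slots with polylogarithmically many sends, but their nodes listen in every slot. They left open what happens when listening also costs energy.

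We answer this question for nodes without a global clock, among algorithms whose time is linear in $d$. Let $L$ bound the number of slots in which a node sends or listens. Against an adaptive adversary that sees all past transmissions, but not who listens, the optimal time is $\Theta(n\log^2 n/\log L+d)$. This holds for every budget $L$ of regular growth between $\log^2n$ and $n^{1-\varepsilon}$. Against an oblivious adversary, $O(\log^9(n+d))$ accesses give time $O(n\log n+d)$, and no budget up to $n^{1-\varepsilon}$ does better. The algorithms succeed with high probability, while the lower bounds hold even for guarantees in expectation or with probability $9/10$. We also show that time $O(n+d)$ is impossible with any sublinear budget. Thus, in this model, collision detection is necessary for combining constant throughput, robustness and low energy.
\end{abstract}

\section{Introduction}

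Contention resolution is the task of giving each of many uncoordinated devices one exclusive use of a shared resource. The resource is modeled as a channel with synchronous time slots, and the devices as identical randomized \emph{nodes}. Nodes arrive over time. They have no global clock and do not know how many others there are. A node's \emph{age} is $1$ in the slot of its arrival.

In each slot a node sleeps, listens or sends. The last two actions are \emph{accesses}. A slot is a \emph{success} if exactly one node sends and the slot is not jammed. The sender then leaves, and this is the only way to leave. A sleeping node learns nothing. There is no \emph{collision detection}: a node that accesses an unsuccessful slot cannot tell whether it was silent, had a collision, or was jammed.

\head{Performance metrics.} Three properties are desirable.
\begin{itemize}[nosep]
\item \textsc{Time.} A slot is \emph{active} if some node is in the system. We count active slots. Using $O(1)$ of them per node and per jammed slot is called constant throughput.
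\item \textsc{Energy.} We count all accesses of a node, since a radio consumes power whenever it is on.
\item \textsc{Robustness.} The guarantees should survive the jamming of a constant fraction of the slots. That is, time should be linear in the number $d$ of jammed slots.
\end{itemize}

\head{Existing results.} With collision detection, all three are attainable. After algorithms that are economical in sending only~\cite{BFGY,CJP}, Bender, Fineman, Gilbert, Kuszmaul and Young~\cite{BFGKY} obtained time $O(n+d)$ with $\mathrm{polylog}(n+d)$ accesses per node.

Without collision detection, Bender, Kopelowitz, Kuszmaul and Pettie~\cite{BKKP} obtained constant throughput on an unjammed channel. Chen, Jiang and Zheng~\cite{CJZ} showed that under jamming the best high-probability time bound is $\Theta(n\log n+d)$. Jiang and Zheng~\cite{JZ} reached this bound with $O(\log^2(n+d))$ sends per node. In all three algorithms, nodes listen in every slot, so their number of accesses can be as large as the running time. Jiang and Zheng close by asking about the cost of this feedback.

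The known lower bounds do not settle that question. They ignore listening, and they concern high-probability guarantees. They leave room for an algorithm with polylogarithmic energy and time $O(n\log n+d)$, or even expected time $O(n+d)$.

\head{Contribution and new results.} We determine the trade-off between time and energy. The answer depends on the adversary, Eve. An \emph{oblivious} Eve fixes all arrivals and jammed slots in advance, possibly at random. An \emph{adaptive} Eve decides slot by slot, knowing who sent in every earlier slot. She does not see private coins or who is listening. This is the adversary of~\cite{JZ}, where sending is the only behavior to observe. The adversary of~\cite{BFGKY} also sees internal states.

\begin{center}\small
\begin{tabular}{lllll}
Collision detection & Adversary & Accesses & Optimal time & Source\\\hline
yes & adaptive & polylogarithmic & $\Theta(n+d)$ & \cite{BFGKY}\\
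no & adaptive & unrestricted & $\Theta(n\log n+d)$, w.h.p. & \cite{CJZ,JZ}\\
no & adaptive & regular $L$, $\log^2n$ to $n^{1-\varepsilon}$ & $\Theta(n\log^2n/\log L+d)$ & this paper\\
no & oblivious & $\log^9n$ to $n^{1-\varepsilon}$ & $\Theta(n\log n+d)$ & this paper
\end{tabular}
\end{center}

Logarithms are in base two, and $\beta\ge2$ is an arbitrary constant on which the algorithms may depend.

\begin{definition}[Time and energy cost]\label{def:cost}
For $n\ge4$ and $d\ge1$, an \emph{$(n,d)$-adversary} injects at most $n$ nodes and jams at most $d$ slots. Let $L\ge2$ be nondecreasing. An algorithm achieves \emph{$(f,L)$-cost} against a class of adversaries if there is a constant $C\ge1$ such that, against every $(n,d)$-adversary in the class, each of the following has probability at least $1-(n+d)^{-\beta}$:
\begin{itemize}[nosep]
\item there are at most $C(f(n)+d)$ active slots;
\item every node makes at most $C\cdot L(n+d)$ accesses.
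\end{itemize}
It achieves \emph{weak $(f,L)$-cost} if each has probability at least $9/10$.
\end{definition}

By Markov's inequality, bounds in expectation imply weak cost.

\begin{definition}[Regular budgets]
A budget $L(x)=w(x)\log^2x$ is \emph{regular} if $w$ is nondecreasing, $1\le w(x)\le x$, and $w(x^\alpha)\ge w(x)^\alpha$ for all $x\ge1$ and $0\le\alpha\le1$.
\end{definition}

Examples of $w$ are $1$, $x^{\varepsilon}$, and the minimum of $x$ with $(1+\ln x)^a$ or with $2^{\sqrt{\log x}}$.

\begin{theorem}[Adaptive Upper Bound]\label{thm:aub}
For every regular $L$, some algorithm achieves $(n\log^2n/\log L(n),\,L)$-cost against adaptive adversaries.
\end{theorem}

\begin{theorem}[Oblivious Upper Bound]\label{thm:oub}
Some algorithm achieves $(n\log n,\,\log^9x)$-cost against oblivious adversaries.
\end{theorem}

In both algorithms, each node sends $O(\log^2(n+d))$ times with high probability, the time bound also holds in expectation, and messages carry no control information. The lower bounds allow a successful message to carry arbitrary control information to its listeners.

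\begin{theorem}[Oblivious Lower Bound]\label{thm:olb}
Suppose an algorithm achieves weak $(f,L)$-cost against oblivious adversaries.
\begin{enumerate}[nosep,label=(\alph*)]
\item If $L(x)=o(x)$, then $f(n)$ is not $O(n)$.
\item If $L(x)=O(x^{1-\varepsilon})$ for a constant $\varepsilon>0$ and $f$ is polynomially bounded, then $f(n)=\Omega(n\log n)$ and $L(x)=\Omega(\log^2x)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Adaptive Lower Bound]\label{thm:alb}
Let $f$ and $L$ be as in Theorem~\ref{thm:olb}(b). Suppose an algorithm achieves weak $(f,L)$-cost against adaptive adversaries that see only which earlier slots were successes. Then $f(n)=\Omega(n\log^2n/\log L(n^2))$.
\end{theorem}

A regular $L$ has $\log L(n^2)=O(\log L(n))$, so Theorems~\ref{thm:aub} and~\ref{thm:alb} match. There are three main consequences.

First, no robust algorithm has both constant throughput and sublinear energy, even in expectation and against an oblivious adversary. With collision detection, polylogarithmic energy is enough.

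Second, against an adaptive adversary, the time bound of~\cite{JZ} is attainable with $O((n+d)^{\varepsilon})$ accesses for every $\varepsilon>0$, but not with $(n+d)^{o(1)}$. Polylogarithmic listening gives time $\Theta(n\log^2n/\log\log n+d)$, which is also achievable with no listening at all.

Third, adaptivity matters. The energy needed for time $O(n\log n+d)$ is polylogarithmic against an oblivious adversary and polynomial against an adaptive one.

\head{Additional related work.} For nodes that never listen and an unjammed channel, De Marco, Kowalski and Stachowiak~\cite{DKS} obtained latency $O(n\log^2n/\log\log n)$ with high probability. Cai et al.~\cite{Cai} proved this optimal for memoryless algorithms, and showed that the optimal expected latency of such algorithms is $\Theta(n\log n/\log\log n)$. For $w=1$, our first algorithm is essentially the one in~\cite{DKS}. With collision detection and control messages, but no jamming, $O(\log\log^*n)$ expected accesses suffice~\cite{BKPY}.

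We build on several earlier ideas. Sending with probability about $(\log x)/x$ at age $x$ appears in~\cite{DKS,JZ}, and agreeing on a parity through a success in~\cite{BKKP,CJZ,JZ}. Cycling through sending rates goes back at least to~\cite{BGI} and is driven by a global clock in~\cite{Cai}. Our lower bounds follow a known outline: force many sends at every time scale, then spread out the arrivals so that these sends collide~\cite{DKS,BKKP,CJZ,JZ,Cai}. The random jamming pattern in Lemma~\ref{lem:straggler} is that of~\cite{CJZ,JZ}. What is new in the lower bounds is forcing these sends under a constant-probability guarantee, and keeping the channel blocked although successes occur and nodes react to them.

\head{Paper outline.} Section~\ref{sec:overview} gives the main ideas and common tools. Sections~\ref{sec:adaptive} and~\ref{sec:oblivious} present the two algorithms. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:future} lists open questions. We do not optimize constants, and some are very large.

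\section{Technical Overview}\label{sec:overview}

\textbf{Planned backoff.} Let $c$ be a sufficiently large constant depending on $\beta$, and put
\[
\ell(x)=\log(2x),\qquad b(x)=\min\{1/2,\;c\,\ell(x)/x\}.
\]
On the positive integers, $b(x)$ is nonincreasing and $x\,b(x)$ is nondecreasing. Also $\sum_{x\le y}1/x\le\ell(y)$ and $\sum_{x\le y}b(x)\le c\,\ell(y)^2$.

Both algorithms have the following form. Independently for each age $x$, a node decides in advance, with probability $b(x)$, that $x$ is a \emph{candidate}. For each candidate $x$ it draws a set $Q_x\subseteq[x/2,x)$ of ages and listens at those ages. At age $x$ it decides whether to send, using what it heard at $Q_x$ and a fresh coin. At all other times it sleeps. If it is due both to send and to listen, it sends, which gives it the same feedback.

\head{Contention.} The \emph{history} of slot $s$ consists of all arrivals and jamming up to and including $s$, and all transmissions before $s$. The random choices attached to age $x$ affect nothing but listening before that age. Hence, given the history, the nodes send independently in slot $s$. A node $u$ of age $x_u$ sends with a probability $p_u(s)\le b(x_u)$ that depends only on $x_u$ and the earlier successes. Define the \emph{contention} $p(s)=\sum_up_u(s)$ and the \emph{load} $\mu(s)=\sum_ub(x_u)$, summing over the nodes in the system. Since $1-q\ge4^{-q}$ for $0\le q\le1/2$, in an unjammed slot
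\begin{equation}\label{eq:success}
\Pr[u\text{ succeeds}]\ge p_u(s)\,4^{-p(s)},\qquad \Pr[\text{success}]\ge p(s)\,4^{-p(s)}.
\end{equation}

Cut the sequence of active slots after each success. The pieces, called \emph{gaps}, are intervals of time. Let $z(s)\ge1$ be the position of slot $s$ in its gap. A node that was present during the last $W$ slots finds a success among them exactly when $z(s)\le W$. In that case the latest one was $z(s)$ slots ago.

\head{Overview of the adaptive algorithm.} Over $T$ slots, the average load can be about $\lambda=n\log^2T/T$. If every candidate sends, successes are then $2^{\Theta(\lambda)}$ slots apart. A node that listens for that long before a candidate usually finds the latest success. We use that success as a short-lived common clock: nodes lower their rate when $z(s)$ is odd and keep it when $z(s)$ is even. Odd positions produce further successes when the load is high, and even positions serve the nodes when it is low. A window of length about $L$ therefore copes with $\lambda=\Theta(\log L)$.

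\head{Overview of the oblivious algorithm.} For $T=\Theta(n\log n)$, an unaided success appears only every $T^{\eta}$ slots, for a small constant $\eta$. It starts a run of successes as above, but a short burst of jamming ends the run. An adaptive Eve simply jams after each such success. An oblivious Eve cannot, so some runs last for a while. Nodes detect these runs by sampling the past at all scales, and then keep their rate low. This makes it easier for the next run to start after a burst. We show that runs spread from scale to scale until they fill almost all the useful slots.

\head{Lower bounds.} If nodes listen rarely, then a small group of nodes is unlikely to hear one another. Each behaves as if it were alone, yet \emph{all} must finish. For a group of polynomial size, this forces a polynomially small failure probability on each node, even if the algorithm promises only $9/10$ overall. Hence a node that hears nothing sends $\Omega(\log^2T)$ times in $T$ slots. In a large crowd, one success disturbs only $\mathrm{poly}(L)$ slots, and an adaptive Eve can jam all of them. Contention $\Theta(\log L)$ makes successes rare enough for her to afford this.

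\head{Conventions for the upper bounds.} Put $N=n+d$ and $K=\ell(N^2)$. We may assume that $N$ exceeds any given constant, by increasing $d$. Let
\[
T=\lceil\gamma(nF+d)\rceil,
\]
where $F=K^2/\log L(N)$ in Section~\ref{sec:adaptive}, $F=K$ in Section~\ref{sec:oblivious}, and $\gamma$ is a large constant chosen last. Constants in $O(\cdot)$ do not depend on $\gamma$. We have $N\le T\le N^2/4$. The first $T$ active slots are called \emph{observed}. In the analysis, \emph{w.h.p.} means with probability $1-O(N^{-\beta-1})$.

\begin{lemma}\label{lem:finish}
Suppose that w.h.p.\ fewer than $T$ slots are observed, and that $|Q_x|\le q$ for all $x\le N^2$. Then w.h.p.\ every node sends $O(K^2)$ times and makes $O((q+1)K^2)$ accesses. Moreover, $T=O(\gamma(n\log^2n/\log L(n)+d))$ in Section~\ref{sec:adaptive}, and $T=O(\gamma(n\log n+d))$ in Section~\ref{sec:oblivious}.
\end{lemma}

The time bounds also hold in expectation. Indeed, an $(n,d)$-adversary is an $(n,d')$-adversary for every $d'\ge d$, and the resulting tail bounds can be summed.

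Call an observed slot \emph{heavy} if $\mu(s)>1$. Call it \emph{free} if it is neither jammed nor heavy and $p_u(s)\ge b(x_u)/2$ for every node $u$ in the system. The next lemma says that nodes leave quickly when free slots are frequent.

\begin{lemma}\label{lem:free}
Let $m\le11$. W.h.p., the following holds for every set $U$ of slots. If every interval of $m$ observed slots disjoint from $U$ contains a free slot, then at most $8m|U|+O(N)$ slots are observed.
\end{lemma}

\head{Concentration and covering inequalities.} For a sum $X$ of independent indicators we use the Chernoff bounds~\cite{MU}: $\Pr[X\le\E X/2]\le e^{-\E X/8}$; $\Pr[X\ge2y]\le e^{-y/3}$ for $y\ge\E X$; and $\Pr[X\ge y]\le2^{-y}$ for $y\ge6\E X$. We also use two standard facts. The second is the discrete one-sided Hardy--Littlewood inequality.

\begin{lemma}\label{lem:trials}
Consider adaptively selected trials, each of which succeeds with probability at least $q$ given the past. With probability at least $1-e^{-y}$, for every $j$ the first $j$ trials include at least $qj/2-y$ successes.
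\end{lemma}

\begin{lemma}\label{lem:maximal}
Let $E$ be a finite multiset of slots and $\tau>0$. At most $|E|/\tau$ slots $s$ have an $r\ge1$ for which $(s-r,s]$ contains at least $\tau r$ elements of $E$.
\end{lemma}

The four lemmas are proved in the appendix.

\section{The Adaptive Adversary}\label{sec:adaptive}

\subsection{Algorithm Description}

Let $L(x)=w(x)\log^2x$ be regular, and put $W(x)=\lfloor w(\sqrt x)/2\rfloor\le x/2$.

\algbox{\underline{\emph{Algorithm for a candidate age $x$, adaptive adversary:}}\\[2pt]
Listen in the $W(x)$ preceding slots. If they contain a success, and the latest one was an odd number of slots ago, send with probability $1/(2x\,b(x))$. Otherwise send.}

Thus $p_u(s)=1/(2x_u)$ if $z(s)$ is odd and at most $W(x_u)$, and $p_u(s)=b(x_u)$ otherwise.

\subsection{Algorithm Analysis}

The main task is to count heavy slots at odd positions. Call an unjammed heavy slot with $z(s)$ odd \emph{crowded} if $p(s)>\frac14\log(Kz(s))$, and \emph{promising} otherwise. This threshold grows with the position. Young nodes have short windows and so disturb the late positions of a gap, but more contention is tolerable there.

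\begin{lemma}\label{lem:crowded}
There are $O(nF)$ crowded slots.
\end{lemma}
\begin{proof}
Their number is at most the sum of $4p(s)/\log(Kz(s))$ over observed slots with $z(s)$ odd. A node of age $x$ contributes at most $2/x$ to this sum if $z(s)\le W(x)$. Otherwise it contributes at most $4b(x)/\log(K(W(x)+1))$.

For $2\le x\le T$, write $\sqrt x=N^\alpha$, so that $\alpha=\log x/(2\log N)\le1$. Since $W(x)+1\ge w(\sqrt x)/2\ge w(N)^\alpha/2$ and $K/2\ge\log N$,
\[
\log(K(W(x)+1))\ge\alpha\log(w(N)\log N)\ge\frac\alpha2\log L(N).
\]
As $b(x)\le2c(\log x)/x$, the second contribution is $O(K/(x\log L(N)))$. Summing over ages, each node contributes $O(K+K^2/\log L(N))$. This is $O(F)$ because $\log L(N)=O(K)$.
\end{proof}

\begin{lemma}\label{lem:promising}
W.h.p.\ there are at most $T/100+o(T)+O(nK)$ promising slots.
\end{lemma}
\begin{proof}
Every node has $p_u(s)\ge b(x_u)/(2cK)$, so a heavy slot has $p(s)\ge1/(2cK)$. Since $p4^{-p}\ge\min\{p/4,4^{-p}\}$, a promising slot succeeds with probability at least
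\[
\min\{1/(8cK),\;(Kz(s))^{-1/2}\}.
\]
Let $a=\max\{10^6,64c^2\}$, and let $Z$ be the power of two in $[aK,2aK)$. We apply Lemma~\ref{lem:trials} with $y=K^2$ to each of $O(K)$ classes of promising slots.

Those with $z(s)<Z$ succeed with probability at least $1/(K\sqrt{2a})$. There are at most $n$ successes, so this class has $O(nK+K^3)$ slots.

Now let $Z\le2^j\le T$. Those with $2^j\le z(s)<2^{j+1}$ succeed with probability at least $(K2^{j+1})^{-1/2}$. Each success in this class ends a gap of length at least $2^j$, so there are at most $T/2^j$ of them. The class therefore has at most $2(T/2^j+K^2)(K2^{j+1})^{1/2}$ slots. The sum over $j$ is at most $10T/\sqrt a+O(K^{5/2}\sqrt T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aub}]
Let $s$ be a heavy slot at an even position. Then $s-1$ is in the same gap, and it is heavy unless a node arrives in $s$. By the two lemmas, w.h.p.\ the number of heavy slots is at most
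\[
n+2\bigl(d+O(nF)+T/100+o(T)\bigr).
\]
Let $U$ consist of the heavy, jammed and successful slots. Two adjacent observed slots outside $U$ lie in one gap. One of them has even position and is therefore free. By Lemma~\ref{lem:free} with $m=2$, w.h.p.\ at most $0.32\,T+o(T)+O(nF+d)$ slots are observed. This is less than $T$ for large $\gamma$. Lemma~\ref{lem:finish} with $q=w(N)$ completes the proof.
\end{proof}

\section{The Oblivious Adversary}\label{sec:oblivious}

We now keep the window polylogarithmic and add two features. A node that sees no recent success looks for a dense run of successes further back. A node that does see one cycles through eleven rates instead of two. The finer cycle makes runs dense enough to be detected even by fairly young nodes.

\subsection{Algorithm Description}

\algbox{\underline{\emph{Algorithm for a candidate age $x$, oblivious adversary}} (with $\ell=\ell(x)$):\\[2pt]
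Listen in the $\min\{\lfloor x/2\rfloor,\lceil\ell^7\rceil\}$ preceding slots, called the \emph{window}. For each power of two $r\le x/2$, also listen in $\lceil\ell^3\rceil$ slots sampled independently and uniformly from the $r$ preceding slots.
\begin{enumerate}[nosep]
\item If the window contains a success, and the latest one was $z$ slots ago, send with probability $\ell^{-i/10}$, where $i=z\bmod11$.
\item Otherwise, if for some $r$ at least $\ell^2$ of the samples are successes, send with probability $1/\ell$.
\item Otherwise send.
\end{enumerate}}

\subsection{Algorithm Analysis}

By averaging, we may assume that the arrivals and the jammed slots are fixed. Every age considered below is at most $N^2$, so $\ell\le K$ and $p_u(s)\ge b(x_u)/K$.

\begin{lemma}\label{lem:test}
Suppose a node $u$ of age $x$ has no success in its window in slot $s$.
\begin{enumerate}[nosep,label=(\alph*)]
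\item If, for some power of two $r\le x/2$, at least $2r/\ell(x)$ of the $r$ preceding slots are successes, then $p_u(s)\le2c/x$.
\item If, for every $r$, fewer than $r/(12K)$ of the $r$ preceding slots are successes, then $p_u(s)\ge b(x)/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), the expected number of successful samples for this $r$ is at least $2\ell^2$. Rule~3 applies with probability at most $e^{-\ell^2/4}\le1/\ell$, so $p_u(s)\le2b(x)/\ell$. In (b), the expectation is at most $\ell^2/6$ for each of at most $\ell$ values of $r$. Rule~2 applies with probability at most $\ell\,2^{-\ell^2}\le1/2$.
\end{proof}

\head{Clean slots and cells.} Let $\xi=1/(10^4c)$. A slot $s$ is \emph{clean} if it is not jammed and, for every $r\ge1$, fewer than $\xi r/K$ nodes arrive in $(s-r,s]$. By Lemma~\ref{lem:maximal}, at most $d+nK/\xi$ slots are not clean. In a clean slot, summation by parts gives, for $y\le N^2$,
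\begin{equation}\label{eq:clean}
\sum_{u:\,x_u\le y}b(x_u)\le\frac{\xi c\,\ell(y)^2}{K},\qquad\sum_u\frac c{x_u}\le\xi c.
\end{equation}

Divide time into \emph{frames} of $11$ slots, and group these into \emph{cells} of $2\lceil K^3\rceil$ frames. A cell has $P=22\lceil K^3\rceil$ slots. A frame is clean if all its slots are. A cell is clean if, in each of its two halves, at least half of the frames are clean. Cells that are not clean cover at most $44(d+nK/\xi)$ slots. Cleanness does not depend on the nodes' coins.

Let $\delta=K^{-1/5}$. A cell is \emph{live} if its first slot is observed, and \emph{hot} if it contains at least $\delta P$ successes. For a cell $t$, let $\rho(t)$ be the least $r\ge1$ such that at least $\delta r$ of the $r$ preceding cells are hot, or $\infty$ if there is none. For $k\ge0$ put
\[
R_k=2^{\lceil\sqrt K\rceil\cdot343^k},\qquad y_k=8PR_k^2,\qquad\theta_k=7^k\delta.
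\]
A node is \emph{$k$-old} in a live cell $t$ if its age in the first slot of $t$ exceeds $y_k$. Let $\mu_k(t)$ be the load of the $k$-old nodes in that slot. The cell is \emph{supplied} if $\mu_0(t)\ge1/2$. Its \emph{level} is the least $k$ such that
\[
\rho(t)\le R_k^2\quad\text{or}\quad\mu_k(t)\le1.
\]
Informally, the $k$-old nodes are harmless in a cell of level $k$. The level is determined before the cell begins. We record three facts.

\begin{enumerate}[label=(F\arabic*),leftmargin=3em,itemsep=2pt]
\item \emph{Young nodes have small load.} Nodes that are not $k$-old have age at most $2y_k$ throughout the cell. We have $\ell(2y_k)\le3\log R_k$ and $\ell(2y_0)\le3\sqrt K$. By~\eqref{eq:clean}, their load in a clean slot is at most $3\xi c\log R_k$. For $k=0$ it is at most $9\xi c<1/2$.
\item \emph{The load of old nodes persists.} Take nodes of age above $y_k$, and let at most $2PR_k$ slots pass. At most one node leaves per slot, so departures remove load at most $2PR_k\cdot cK/y_k=o(1)$. Aging multiplies the load by $1-o(1)$. Hence the $0$-old nodes of a supplied cell have load at least $1/4$ throughout the cell. Also, if $\mu_k(t)>1$, then the system stays active through cell $t+R_k$, and all live cells in $[t,t+R_k]$ are supplied.
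\item \emph{There are few levels.} A cell of level $k+1$ has a $k$-old node, so $R_k\le N^2$ and $343^k\le\sqrt K$. For such $k$, we have $\theta_k\le K^{1/6}\delta=K^{-1/30}$.
\end{enumerate}

\begin{lemma}\label{lem:cell}
Condition on the past of a live, clean, supplied cell. If its level is $0$, it is hot with probability $1-e^{-\Omega(K^2)}$. If its level is $k\ge1$, it is hot with probability at least $R_{k-1}^{-1/2}$.
\end{lemma}
\begin{proof}
Consider a clean frame of the cell, given the past of the frame. As long as no success occurs in it, the positions and sending probabilities of its slots are determined, and the positions run through all residues modulo $11$. So we may pick a residue and bound the success probability of the corresponding slot, assuming no earlier success in the frame. This is a lower bound on the probability that the frame contains a success.

\emph{Starting a run.} Let the cell $t$ have level $k\ge0$, and pick residue $10$. We claim that the $k$-old nodes have contention at most $1$ in this slot. This is clear if $\mu_k(t)\le1$. Otherwise $\rho=\rho(t)\le R_k^2$. Let $r$ be the least power of two with $r\ge(\rho+1)P$. Then $r\le4\rho P\le y_k/2$, and the preceding $r$ slots include at least $\delta^2\rho P\ge K^{-2/5}r/4$ successes. A $k$-old node has $\ell\ge\sqrt K$, so this is at least $2r/\ell$. By Rule~1 or Lemma~\ref{lem:test}(a), the node sends with probability at most $2c/x_u$. Now~\eqref{eq:clean} proves the claim.

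By (F1), the total contention is at most $1+3\xi c\log R_k$, and at most $2$ if $k=0$. By (F2), it is at least $1/(4K)$. Apply~\eqref{eq:success}. For $k=0$, each clean frame contains a success with probability at least $1/(64K)$. So the first half of the cell contains one with probability $1-e^{-\Omega(K^2)}$. For $k\ge1$, a single clean frame of the first half contains one with probability at least
\[
\frac{R_k^{-6\xi c}}{16K}\ge\frac{R_{k-1}^{-1/4}}{16K}\ge2R_{k-1}^{-1/2}.
\]

\emph{Continuing a run.} Suppose the first half contains a success. The window of a $0$-old node has length at least $K^{7/2}\ge P$. So all such nodes use Rule~1 throughout the second half. At the start of a clean frame there, put
\[
g_i=\sum_{u\ 0\text{-old}}b(x_u)\,\ell(x_u)^{-i/10}\qquad(0\le i\le10).
\]
Then $g_0\ge1/4$ by (F2), $g_{10}\le1$ by~\eqref{eq:clean}, and $g_{i+1}\ge K^{-1/10}g_i$. The least $i$ with $g_i\le1$ therefore has $g_i\ge K^{-1/10}/4$. Pick this residue. Allowing for aging within the frame, the $0$-old nodes have contention between $g_i/2$ and $g_i$. The others add at most $1$. So the frame contains a success with probability at least $K^{-1/10}/128$.

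The second half has at least $P/44$ clean frames. By Lemma~\ref{lem:trials}, with probability at least $1-e^{-K^2}$ it contains $\Omega(K^{-1/10}P)-K^2\ge\delta P$ successes.
\end{proof}

\head{Spreading of hot cells.} Call a clean cell $t$ \emph{$k$-good} if, for every $1\le r\le R_k$, the interval $[t,t+r)$ contains at least $\theta_kr$ clean cells. This too is independent of the coins. A cell of positive level is supplied. So Lemma~\ref{lem:cell} and a union bound show that the following hold w.h.p.
\begin{enumerate}[label=(E\arabic*),leftmargin=3em,nosep]
\item Every live, clean, supplied cell of level $0$ is hot.
\item For every $k$, list the $k$-good live cells of level $k+1$ in order of time. Any $\lceil K^2\sqrt{R_k}\rceil$ consecutive members of the list include a hot cell.
\end{enumerate}
The remaining argument is deterministic.

\begin{lemma}\label{lem:spread}
Assume (E1) and (E2). For every $k\ge0$, every interval $I$ of $R_k$ cells contains at most $3\theta_kR_k$ live clean cells of level $k+1$.
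\end{lemma}
\begin{proof}
We use induction on $k$. Suppose $t\in I$ is a $k$-good live cell of level $k+1$, and that it is hot. We show that no later cell of $I$ has level $k+1$.

Since $\mu_k(t)>1$, (F2) shows that the live cells in $[t,t+R_k]$ form an initial segment and are all supplied. We claim that if $1\le r\le R_k$ and all cells of $[t,t+r)$ are live, then at least $\delta r$ of them are hot. This holds for $r=1$. Suppose it holds for all values below $r$. Then each cell $t'\in(t,t+r)$ has $\rho(t')\le t'-t<r$. Let $j\le k$ be least with $r\le R_j^2$. All these cells have level at most $j$. For $i<j$ we have $r>R_i$, so the induction hypothesis bounds the number of clean cells of levels $1,\dots,j$ in the interval by
\[
\sum_{i<j}3\theta_iR_i\lceil r/R_i\rceil\le6r\sum_{i<k}\theta_i=(\theta_k-\delta)r.
\]
The interval contains at least $\theta_kr$ clean cells. Those of level $0$ are hot by (E1), and $t$ is hot. So at least $\delta r$ cells are hot, proving the claim. Consequently every later live cell $t'\in I$ has $\rho(t')\le R_k$, and its level is at most $k$.

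Thus, of the $k$-good live cells of level $k+1$ in $I$, only the last can be hot. By (E2), there are at most $\lceil K^2\sqrt{R_k}\rceil\le\theta_kR_k$ of them.

It remains to count the clean cells of $I$ that are not $k$-good. Each begins an interval of at most $R_k$ cells in which the fraction of clean cells is below $\theta_k$. Repeatedly take the interval of the leftmost such cell not yet covered. The chosen intervals are disjoint and have total length at most $2R_k$. So there are at most $2\theta_kR_k$ such cells.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oub}]
Assume (E1) and (E2). For each $k$, partition the cells into blocks of $R_k$ consecutive cells. If a block contains a live cell of level $k+1$, then that cell has a $k$-old node, so every slot of the previous block is observed. Hence there are at most $T/(PR_k)$ such blocks. By Lemma~\ref{lem:spread} and (F3), the live clean cells of positive level cover at most $\sum_k3\theta_kT=o(T)$ slots, where $k$ ranges over the values allowed by (F3).

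Now consider a clean heavy slot. By (F1), its cell is live and supplied. (If the first slot of the cell is inactive, all nodes have age at most $P$, and the same bound on the load applies.) So the cell is not clean, or has positive level, or is hot by (E1). Hot cells cover at most $n/\delta$ slots. In total there are $O(nK+d)+o(T)$ heavy slots.

Let $U$ consist of the heavy, jammed and successful slots, together with the slots in which the hypothesis of Lemma~\ref{lem:test}(b) fails. By Lemma~\ref{lem:maximal}, there are at most $12Kn$ slots of the last kind. An interval of $11$ observed slots outside $U$ lies in one gap, so it contains a slot with $z(s)\equiv0\pmod{11}$. That slot is free, by Rule~1 and Lemma~\ref{lem:test}(b). By Lemma~\ref{lem:free}, w.h.p.\ at most $O(nK+d)+o(T)$ slots are observed. This is less than $T$ for large $\gamma$. Lemma~\ref{lem:finish} with $q=O(K^7)$ completes the proof.
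\end{proof}

\section{Lower Bounds}\label{sec:lower}

Fix an algorithm that achieves weak $(f,L)$-cost with constant $C$. Put $\kappa=\lceil5C\rceil+2$ and $\Lambda(y)=C\cdot L(y+4)$.

A node's actions are determined by its random tape $\omega$ and its feedback. Let $A(\omega)$ be the set of ages at which it accesses the channel if it never accesses a success. Let $B(\omega)\subseteq A(\omega)$ be the ages at which it then sends. We call this its \emph{default schedule}. In any execution, a node follows its default schedule until it first accesses a success.

Call $\omega$ \emph{frugal at $y$} if $|A(\omega)\cap[1,y]|\le\Lambda(y)$. Injecting one node and jamming its first $y$ slots shows that
\begin{equation}\label{eq:frugal}
\Pr[\omega\text{ is frugal at }y]\ge9/10.
\end{equation}
This is our only use of the energy guarantee. In particular, the results also apply to algorithms that bound only the average energy per node.

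The first lemma shows that a default schedule must send often at every scale.

\begin{lemma}\label{lem:straggler}
There is a constant $m_0$ with the following property. Let $x$ and $m\ge m_0$ be integers with $f(m)\le x$ and $100m^3\Lambda(\kappa x)\le x$. Then with probability at least $2/5$,
\[
|B(\omega)\cap(x,\kappa x]|>\tfrac12\log_\kappa m.
\]
\end{lemma}
\begin{proof}
Let $k=\lfloor\frac12\log_\kappa m\rfloor$. Call a tape \emph{lazy} if it is frugal at $\kappa x$ and $|B(\omega)\cap(x,\kappa x]|\le k$. By~\eqref{eq:frugal}, it suffices to show that a tape is lazy with probability below $1/2$. Suppose otherwise.

Eve injects $m$ nodes at independent uniform slots of $[1,x]$. Her jammed set $J$ contains $[1,2x]$, and contains each slot of $(2x,\kappa x]$ independently with probability $1/\kappa$. Except with probability $e^{-x/3}$ we have $|J|\le4x$, and she agrees with an oblivious $(m,4x)$-adversary. If some node is still present in slot $\kappa x$, there are more than $5Cx\ge C(f(m)+4x)$ active slots. So this has probability at most $1/10+e^{-x/3}$. We show that it is in fact likely.

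Let $A_u$ and $B_u$ be the slots of $[1,\kappa x]$ in which the default schedule of $u$ accesses and sends, respectively. A node's age in any slot of $(2x,\kappa x]$ lies in $(x,\kappa x]$. So for lazy $u$, the set $B'_u=B_u\cap(2x,\kappa x]$ has at most $k$ elements.

Except with probability $e^{-m/16}$, at least $m/4$ nodes are lazy. Given their tapes, two lazy nodes have intersecting sets $B'_u$ with probability at most $k^2/x$. So these sets are pairwise disjoint, except with probability $m^2k^2/x\le1/100$. Condition on tapes and arrival times with both properties. The events $B_u\subseteq J$, for lazy $u$, are then independent. Each has probability at least $\kappa^{-k}\ge m^{-1/2}$. One of them occurs, except with probability $e^{-\sqrt m/4}$.

Next, let $Z_u$ be the set of successes in the execution with $u$ deleted and everything else unchanged. It has fewer than $m$ elements and is independent of the tape and arrival time of $u$. So the probability that $u$ is lazy and $A_u$ meets $Z_u$ is at most $m\Lambda(\kappa x)/x$. The probability that this happens for some $u$ is at most $1/100$.

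For large $m_0$, with probability at least $9/10$ we therefore have a node $u$ with $B_u\subseteq J$ and $A_u\cap Z_u=\emptyset$. By induction on the slots up to $\kappa x$, the executions with and without $u$ give all other nodes the same feedback, and $u$ follows its default schedule. Indeed, $u$ sends only in jammed slots and never accesses a success. So $u$ is still present in slot $\kappa x$, a contradiction.
\end{proof}

For an integer $D$, define
\[
S(D)=\E\bigl[\,|B(\omega)\cap[1,D]|\cdot\mathbf 1\{\omega\text{ is frugal at }\kappa D\}\bigr]\le\Lambda(\kappa D).
\]
For each $i$, let $m_i$ be any value of $m$ allowed by Lemma~\ref{lem:straggler} at $x=\kappa^i$, or $1$ if there is none. By the lemma and~\eqref{eq:frugal},
\begin{equation}\label{eq:profile}
S(D)\ge\Bigl(\frac25-\frac1{10}\Bigr)\sum_{i:\,\kappa^{i+1}\le D}\frac12\log_\kappa m_i.
\end{equation}

The second lemma turns these sends into a blocked channel. We cannot assume that the default schedules have any independence across ages, and a single success might set off a chain of reactions. Both issues are handled by a union bound over the possible sets of successes.

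\begin{lemma}\label{lem:crowd}
Let $S=S(D)\ge1$, $H=\kappa D$ and $\Lambda=\Lambda(H)$. Let $h$ be an integer with $1\le h\le1+D/(2\Lambda^2)$, and put $\lambda=4\ln(100H/h)$. Then $f(n)\ge D$ for every $n\ge4+11\lambda H/S$. For $h=1$ this needs the guarantee only against oblivious adversaries. For $h>1$ it needs the guarantee only against adversaries that see the past successes.
\end{lemma}
\begin{proof}
Eve injects $h$ nodes in slot $1$. In addition, in each slot of $[1,H]$ she injects an independent Poisson number of nodes with mean $\nu=\lambda/S$. The pairs $(t,\omega)$ of arrival slot and tape of these additional nodes form a Poisson process. Its intensity measure is $\nu$ times the product of counting measure on $[1,H]$ and the law of the tape.

For $s\in(D,H]$ and $Z\subseteq[1,s)$, let $\Gamma_s(Z)$ be the set of pairs that are frugal at $H$ and whose default schedule sends in slot $s$ and accesses no slot of $Z$. Write $\lambda_s(Z)$ for its measure. Every age in $[1,D]$ is possible in slot $s$, so $\lambda_s(\emptyset)\ge\nu S=\lambda$.

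Eve jams $[1,D]$. As long as fewer than $h$ successes have occurred, she also jams each slot $s\in(D,H]$ with $\lambda_s(Z)<\lambda/2$, where $Z$ is the set of successes so far. For $h=1$ this rule never jams, so she is oblivious.

\emph{Eve jams at most $2D$ slots.} The frugal pairs that access a given slot have measure at most $\nu\Lambda$. Each of them sends in at most $\Lambda$ slots of $[1,H]$. So the first $h-1$ successes reduce $\sum_s\lambda_s$ by at most $(h-1)\nu\Lambda^2$. Each slot jammed by the rule accounts for a reduction of more than $\lambda/2$. There are thus at most $2(h-1)\Lambda^2/S\le D$ such slots.

\emph{There are unlikely to be $h$ successes.} Fix $D<s_1<\dots<s_h\le H$, and put $Z_i=\{s_1,\dots,s_{i-1}\}$. Suppose these are the first $h$ successes. Then $s_i$ was not jammed, so $\lambda_{s_i}(Z_i)\ge\lambda/2$. Every node in $\Gamma_{s_i}(Z_i)$ is still following its default schedule, and so sends in $s_i$. Hence $\Gamma_{s_i}(Z_i)$ contains at most one point of the process.

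The sets $\Gamma_{s_i}(Z_i)$ depend only on the fixed sequence. They are \emph{pairwise disjoint}: for $i<j$, a pair in the $i$-th set accesses $s_i\in Z_j$. So their point counts are independent. A Poisson variable with mean $a\ge\lambda/2$ is at most $1$ with probability $(1+a)e^{-a}\le2e^{-\lambda/4}$. The probability of at least $h$ successes in $[1,H]$ is therefore at most
\[
\binom Hh\bigl(2e^{-\lambda/4}\bigr)^h\le\Bigl(\frac{eH}h\cdot\frac{2h}{100H}\Bigr)^h<\frac1{10}.
\]

With fewer than $h$ successes, one of the $h$ nodes injected first is present in all of $[1,H]$. Also $h\le1+D/S$, so $n\ge h+10\nu H$. By Markov's inequality, Eve injects more than $n$ nodes with probability at most $1/10$. Stopping her injections at $n$ nodes gives an $(n,2D)$-adversary that causes $H$ active slots with probability at least $4/5$. Hence $\kappa D\le C(f(n)+2D)$, which gives $f(n)\ge D$.
\end{proof}

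\begin{proof}[Proof of Theorem~\ref{thm:olb}]
(a) Suppose $L(x)=o(x)$ and $f(n)=O(n)$. Every fixed $m\ge m_0$ is allowed by Lemma~\ref{lem:straggler} for all large $x$, so we can take $m_i\to\infty$. By~\eqref{eq:profile}, $S(D)/\log D\to\infty$. Lemma~\ref{lem:crowd} with $h=1$ has $\lambda=O(\log D)$. It gives $f(n)\ge D$ for some $n=o(D)$, a contradiction.

(b) Now $m=\lfloor x^\eta\rfloor$ is allowed for a small constant $\eta>0$ and all large $x$. By~\eqref{eq:profile}, $S(D)=\Omega(\log^2D)$. Since $S(D)\le\Lambda(\kappa D)$, we get $L(x)=\Omega(\log^2x)$. Given a large $n$, apply Lemma~\ref{lem:crowd} with $h=1$ and $D=\lfloor\eta'n\log n\rfloor$. Then $\lambda H/S=O(\eta'n)$. For a small constant $\eta'$ the condition on $n$ holds, so $f(n)\ge D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alb}]
Again $S(D)=\Omega(\log^2D)$. Given a large $n$, take
\[
D=\bigl\lfloor\eta'n\log^2n/\log L(n^2)\bigr\rfloor,\qquad h=1+\bigl\lfloor D/(2\Lambda^2)\bigr\rfloor.
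\]
Since $1\le\log L(n^2)=O(\log n)$, we have $D\ge n$ and $H+4\le n^2$. Thus $S=\Omega(\log^2n)$ and $\lambda\le4\ln(200\kappa\Lambda^2)=O(\log L(n^2))$. So $\lambda H/S=O(\eta'n)$, and for a small constant $\eta'$ Lemma~\ref{lem:crowd} gives $f(n)\ge D$.
\end{proof}

\section{Future Work}\label{sec:future}

\underline{\emph{An adversary that sees who listens.}} Theorem~\ref{thm:alb} applies to such an adversary, but Theorem~\ref{thm:aub} does not, because a node's listening reveals its next candidate. We do not know whether the trade-off changes.

\smallskip\noindent\underline{\emph{The exact energy against an oblivious adversary.}} For time $O(n\log n+d)$, it lies between $\log^2(n+d)$ and $\log^9(n+d)$. We expect that the upper bound can be lowered.

\smallskip\noindent\underline{\emph{Weaker jamming.}} We have required time linear in $d$. It would be interesting to add energy as a third parameter to the trade-off of~\cite{CJZ} between throughput and jamming intensity.

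\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:finish}]
A node has at most $cK^2$ candidates up to age $N^2$ in expectation. So w.h.p.\ no node has more than $6cK^2$. Up to age $T$, a node accesses the channel only on behalf of candidates $x\le2T$, and at most $q+1$ times for each. For the bounds on $T$, if $d\le n^2$ then $K=O(\log n)$ and $L(N)\ge L(n)$. If $d>n^2$, then $nK^2=O(d)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:free}]
Number the nodes in order of injection. The \emph{lifetime} of a node is the interval of observed slots in which it is present. Let $Y_u$ be the length $x$ of the lifetime of $u$ if at least $x/(4m)$ of its slots are free, and let $Y_u=0$ otherwise.

Lifetimes shorter than $m$ cover at most $mn$ slots. A lifetime of length $x\ge m$ contains at least $x/(2m)$ disjoint intervals of $m$ slots. So either $Y_u=x$, or at least $x/(4m)$ of its slots are in $U$. The lifetimes of the latter kind have a subfamily with the same union that covers no slot more than twice. Their union therefore has size at most $8m|U|$. It remains to show that $\sum_uY_u=O(N)$ w.h.p.

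Put $\pi(x)=\exp\bigl(-(x/(4m)-1)\,b(x)/8\bigr)$. For large $c$, we have $\pi(x)=O(x^{-2\beta-8})$. We claim that for distinct nodes $u_1,\dots,u_j$ and positive integers $x_1,\dots,x_j$,
\begin{equation}\label{eq:joint}
\Pr[Y_{u_i}=x_i\text{ for all }i]\le\prod_i\pi(x_i).
\end{equation}
Say that $u_i$ is \emph{watched} in the free slots of its lifetime in which its age is below $x_i$. By~\eqref{eq:success}, it succeeds in such a slot with probability at least $b(x_i)/8$. Different nodes cannot succeed in the same slot. So the probability that no watched node succeeds in a slot is at most $\exp(-\sum b(x_i)/8)$, summing over the nodes watched there. Let $w_i$ count the slots in which $u_i$ has been watched so far. Then
\[
\mathbf 1\{\text{no node has succeeded while watched}\}\cdot\exp\Bigl(\sum_iw_i\,b(x_i)/8\Bigr)
\]
is a nonnegative supermartingale starting at $1$. On the event in~\eqref{eq:joint}, the indicator stays $1$ and each $w_i$ reaches at least $x_i/(4m)-1$. This proves~\eqref{eq:joint}.

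In particular, w.h.p.\ every $Y_u\le\sqrt N$. Let $Y'_u=Y_u\cdot\mathbf 1\{Y_u\le\sqrt N\}$. Use $e^y\le1+2y$ for $0\le y\le1$, expand the product, and apply~\eqref{eq:joint}:
\[
\E\exp\Bigl(\sum_u\frac{Y'_u}{\sqrt N}\Bigr)\le\E\prod_u\Bigl(1+\frac{2Y'_u}{\sqrt N}\Bigr)\le\Bigl(1+\frac2{\sqrt N}\sum_xx\,\pi(x)\Bigr)^n=e^{O(\sqrt N)}.
\]
By Markov's inequality, $\sum_uY'_u=O(N)$ except with probability $e^{-\sqrt N}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trials}]
Let $X_j$ be the number of successes in the first $j$ trials. Since $1-q(1-1/e)\le e^{-q/2}$, the sequence $\exp(qj/2-X_j)$ is a nonnegative supermartingale starting at $1$. It ever reaches $e^y$ with probability at most $e^{-y}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:maximal}]
There are finitely many such slots. Repeatedly take the rightmost one not yet covered, and cover its interval $(s-r,s]$. The chosen intervals are disjoint, so their total length is at most $|E|/\tau$.
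\end{proof}

\begin{thebibliography}{11}\small
\bibitem{BGI} R. Bar-Yehuda, O. Goldreich, and A. Itai. On the time-complexity of broadcast in multi-hop radio networks: An exponential gap between determinism and randomization. \emph{J. Comput. Syst. Sci.}, 45(1), 1992.
\bibitem{BFGKY} M. A. Bender, J. T. Fineman, S. Gilbert, J. Kuszmaul, and M. Young. Fully energy-efficient randomized backoff: Slow feedback loops yield fast contention resolution. \emph{PODC}, 2024. arXiv:2302.07751.
\bibitem{BFGY} M. A. Bender, J. T. Fineman, S. Gilbert, and M. Young. Scaling exponential backoff: Constant throughput, polylogarithmic channel-access attempts, and robustness. \emph{J. ACM}, 66(1), 2019.
\bibitem{BKKP} M. A. Bender, T. Kopelowitz, W. Kuszmaul, and S. Pettie. Contention resolution without collision detection. \emph{STOC}, 2020. arXiv:2004.08039.
\bibitem{BKPY} M. A. Bender, T. Kopelowitz, S. Pettie, and M. Young. Contention resolution with log-logstar channel accesses. \emph{STOC}, 2016.
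\bibitem{Cai} Z. Cai, K. Chen, S. Du, T. Kopelowitz, S. Pettie, and B. Plosk. Contention resolution, with and without a global clock. arXiv:2602.12070, 2026.
\bibitem{CJP} Y.-J. Chang, W. Jin, and S. Pettie. Simple contention resolution via multiplicative weight updates. \emph{SOSA}, 2019.
\bibitem{CJZ} H. Chen, Y. Jiang, and C. Zheng. Tight trade-off in contention resolution without collision detection. \emph{PODC}, 2021. arXiv:2102.09716.
\bibitem{DKS} G. De Marco, D. R. Kowalski, and G. Stachowiak. Time and energy efficient contention resolution in asynchronous shared channels. arXiv:2209.14140, 2022.
\bibitem{JZ} Y. Jiang and C. Zheng. Robust and optimal contention resolution without collision detection. arXiv:2111.06650, 2021.
\bibitem{MU} M. Mitzenmacher and E. Upfal. \emph{Probability and Computing}, 2nd edition. Cambridge University Press, 2017.
\end{thebibliography}
\end{document}
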